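# Which Belief Distortions Are Causal Misperceptions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the framework of Spiegler (2016), a decision maker factorizes the objective distribution according to a subjective directed acyclic graph (DAG). I determine which maps from objective distributions to beliefs over a finite state space arise in this way when the DAG may contain auxiliary variables. These variables have arbitrary finite ranges and are generated from the state by a fixed rule. A map can be uniformly approximated by perfect DAGs if and only if it is continuous and preserves the marginal of each variable, and trees are then enough. On compact sets of full-support distributions, allowing one variable to have two causes yields approximations of every continuous map. At fixed accuracy, a map that reacts to changes of size $\rho$ in the data can be approximated with $O(\rho^{-2})$ variables, and no class of DAGs improves this exponent. Finally, in single-agent problems with full-support distributions and at most one safe action, every set of Berk–Nash equilibria is a limit of sets of personal equilibria.

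## 1 Introduction

A theory of non-rational expectations is a rule that says what an agent believes when the truth is $p$. Spiegler (2016) proposed a rule based on mistaken causal reasoning. The decision maker (DM) holds a DAG $R$ over variables $v_1,\dots,v_m$ and believes

$$p_R(v)=\prod_{i=1}^m p(v_i\mid v_{R(i)}), \tag{1}$$

where $R(i)$ is the set of parents of node $i$. Spiegler offered this formula as a common language for the field and translated several earlier concepts into it. One translation adds an auxiliary variable, the "analogy class" of the state. Others need mixtures of DAGs, refinements or finite samples. He also observed that his equilibrium notion is a special case of what is now called Berk–Nash equilibrium (Esponda and Pouzo (2016)).

How far does the language reach? Which belief rules come from a wrong causal model, and which do not? The answer also determines the framework's empirical content, because an outside observer seldom knows all the variables that figure in the DM's model.

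This paper gives a characterization. I let the DM's model contain auxiliary variables, but both the DAG and the rule that generates these variables must stay fixed as $p$ varies. This requirement is essential, since $p$ is endogenous in equilibrium and changes in any comparative-statics exercise.

A DAG is *perfect* if any two parents of a node are linked. Such DAGs are widely used in applications because they never distort the marginal of a single variable (Spiegler (2017, 2020)). The main result is that this property and continuity are, up to approximation, their *only* implications. Every rule with these two properties is reproduced to any accuracy, at all $p$ at once, by a model in which each variable has at most one cause. If a single variable may have two causes and $p$ has full support, the restriction on marginals disappears as well.

*An example: The all-or-nothing dieter*

Let $a,h\in\{0,1\}$ record whether a person diets and whether he is healthy. Let $F^0(p)$ be the product of the marginals of $p$. Let $F^1(p)$ be the distribution with these marginals that makes $a=h$ most likely. Consider the rule

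$$F=(1-\lambda)F^0+\lambda F^1,\qquad \lambda(p)=\min\{1,\max\{0,L(\operatorname{cov}_p(a,h)-0.1)\}\},$$

where $L\ge10$. This DM dismisses dieting as long as the covariance is below $0.1$, and becomes a zealot when it reaches $0.1+1/L$.

He does not look like someone who fits a causal chain to infinite data. In a chain, any two adjacent variables have their objective joint distribution, which is linear in $p$. When $L$ is large, no link of the chain can tell the two sides of the threshold apart. Nevertheless, one fixed chain reproduces this rule at every $p$, to any given accuracy. At accuracy $1/10$, on the order of $L^2$ variables are sufficient, and that order is necessary for any DAG.

The paper has three further contributions.

*Exact representation*

For rules with full-support values on a compact set of full-support distributions, the same conditions characterize exact representation by a countable mixture of models. If the set is finite, one model is enough. Thus, finitely many such observations of beliefs can reject a perfect DAG only by displaying a wrong marginal.

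*The size of a causal model*

The sensitivity of a DM's beliefs to the objective log-odds is at most $\sqrt m/4$, where $m$ is the number of variables in his model. This holds for every DAG and all variable ranges. Trees attain the same order. Strong reactions to small changes in the data therefore reveal a large model.

*The reach of personal equilibrium*

Take any single-agent equilibrium concept defined by a convex-valued, closed-graph correspondence of conjectures. Under full support, and with at most one safe action, its equilibrium set is a limit of sets of personal equilibria. Berk–Nash equilibrium is a special case, so Spiegler's inclusion has an approximate converse.

The closest earlier result is due to Eliaz, Spiegler and Weiss (2021). For a given Gaussian distribution, they find the largest correlation that a variance-preserving model with $m$ variables can generically produce. A chain attains it, and it tends to one as $m$ grows. Cherny and Grigoriev (2007) show that, under a given atomless probability measure, iterated conditional expectations can carry a bounded random variable close to any other with the same law. Both results concern one objective distribution, to which the construction may be tailored. Here a single construction must deliver an arbitrary continuous function of the objective distribution. Ellis and Thysen (2021) obtain testable restrictions when the analyst knows the variables that the DAG may use. Ambuehl, Bhui and Thysen (2026) survey the field. In spirit, the main result resembles the characterization of excess demand in Debreu (1974), with correct marginals in the role of Walras' law.

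## 2 The Modeling Framework

Let $X=X_1\times\dots\times X_n$, where $n\ge2$ and each $X_i$ is finite with at least two elements. Write $d=|X|$. Let $\Delta^\circ(X)$ be the set of full-support distributions, and let $\|\cdot\|$ denote total variation distance.

### 2.1 Belief Rules

Fix a non-empty compact set $P\subseteq\Delta(X)$ of objective distributions. A *belief rule* is a map $F:P\to\Delta(X)$. It is *unbiased* if $F(p)$ and $p$ have the same marginal on $X_i$ for every $i$ and $p$.

The *resolution* $\rho_F(\varepsilon)$ is the largest $\rho\in[0,1]$ such that, for $p,p'\in P$,

$$\|p-p'\|<\rho\quad\Longrightarrow\quad\|F(p)-F(p')\|\le\varepsilon .$$

If $F$ is continuous, its resolution is positive for every $\varepsilon>0$.

### 2.2 Causal Models

**Definition 1** *A **causal model** $M$ consists of finitely many finite-valued auxiliary variables $z$, a conditional distribution $\mu(z\mid x)$, and a DAG $R$ over all the components of $(x,z)$. Its **size** $|M|$ is the number of nodes.*

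Extend $p$ by setting $p(x,z)=p(x)\mu(z\mid x)$. The DM's belief $F_M(p)$ is the marginal of (1) on $X$. Neither $\mu$ nor $R$ depends on $p$.

Formula (1) describes a sequential draw of the variables. It is well defined at $p$ if this draw almost surely never conditions on an objectively null event. This holds either at all full-support $p$ or at none, and I consider only models for which it holds. Then $F_M$ is a continuous rational function on $\Delta^\circ(X)$. When $R$ is perfect, $F_M$ is well defined on all of $\Delta(X)$ (see the Appendix).

A model is *single-cause* if every node has at most one parent. Such a model is perfect. A model is *one-collider* if one node has two parents and all others have at most one. A node without parents is *ancestral*.

**Definition 2** *A model $M$ **$\varepsilon$-represents** $F$ if $\|F_M(p)-F(p)\|\le\varepsilon$ for every $p\in P$.*

## 3 Illustrations

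### 3.1 Partial Cursedness

Let $n=2$ and $R:x_1\to z\to x_2$. Suppose that $z$ equals $x_1$ with probability $1-\chi$ and is blank otherwise. Then

$$F_M(p)(x_1,x_2)=(1-\chi)p(x_1,x_2)+\chi\,p(x_1)p(x_2).$$

This is the partially cursed belief of Eyster and Rabin (2005). Spiegler represents it by a mixture of two DAGs, and here one auxiliary variable absorbs the mixture. The device of enlarging the state space for this purpose is due to Miettinen (2009).

### 3.2 Rank Matching

Now suppose that $X_1$ and $X_2$ are ordered. Use a fair die to split each state into many copies. Line up the copies in increasing order of $x_1$, giving each a length equal to its probability. Then sort the line by $x_2$, in rounds of swaps between neighbors. For each round, define an auxiliary variable that lumps together the two members of every swapped pair.

A DM who strings these variables into a chain from $x_1$ to $x_2$ reasons as if he were following a point that is repeatedly redrawn from its current lump. The copies travel far during the sort, but the point hardly moves (Lemma 1 in the Appendix). The DM concludes that the quantile of $x_2$ is about equal to the quantile of $x_1$. Because the swaps were chosen without reference to $p$, he reaches this conclusion whatever the data.

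## 4 General Analysis

### 4.1 Perfect DAGs

**Proposition 1 (Main result)** *Let $P\subseteq\Delta(X)$ be compact. The following statements about a belief rule $F$ are equivalent.*

*(i) $F$ is continuous and unbiased.*

*(ii) For every $\varepsilon\in(0,1)$, some perfect model $\varepsilon$-represents $F$.*

*(iii) For every $\varepsilon\in(0,1)$, some single-cause model $\varepsilon$-represents $F$.*

*In (iii), the model can be chosen so that $x_1$ is ancestral and*

$$|M|\le C\,\rho_F(\varepsilon/2)^{-2}, \tag{2}$$

*where $C$ depends only on $X$ and $\varepsilon$.*

The natural way to prove that (i) implies (iii) would be to let the chain estimate $p$, store the estimate in a variable, and generate $F(p)$ from it. This is impossible. Each variable has its objective distribution, so it holds no more information about $p$ than a single observation does.

The proof gets around this obstacle in two stages. First, the sorting device of Section 3.2 lets the chain carry out *reversible* operations with little error. One of these shifts a uniformly distributed register by an amount proportional to $p(x)$. The register stays uniform, but its displacement measures $p$. Second, a short sequence of such operations and their inverses applies an arbitrary permutation that depends on this displacement, although the displacement is never stored.

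Both stages adapt ideas from other fields. The first is related to countercurrent heat exchange, which Czartowski et al. (2023) use to approximate swaps by pairwise thermalizations. The second uses the commutator technique of Barrington (1989) and of computation with a full memory (Buhrman et al. (2014)).

### 4.2 Arbitrary DAGs

**Proposition 2** *Let $P\subseteq\Delta^\circ(X)$ be compact. A belief rule $F$ is $\varepsilon$-represented by some causal model for every $\varepsilon\in(0,1)$ if and only if it is continuous. In that case, one-collider models that satisfy a bound of the form (2) suffice. If $F$ preserves the marginal of $x_1$, this variable can be made ancestral.*

**Proof.** (All other propositions are proved in the Appendix.) A uniform limit of continuous maps is continuous. For the converse, use a one-time pad. Identify $X$ with the cyclic group $\mathbb Z_d$. Let $s_1$ be uniform and independent of $x$, and let $s_2=s_1+x$. For $q\in\Delta(X)$, write $\tilde q$ for the law of $(s_1,s_2)$ when $x\sim q$.

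The map $q\mapsto\tilde q$ is an isometry, and both marginals of $\tilde q$ are uniform. The rule $\tilde p\mapsto\widetilde{F(p)}$ is therefore continuous and unbiased, with the same resolution as $F$. By Proposition 1, a single-cause model over $(s_1,s_2)$ $\varepsilon$-represents it.

Add a variable $w$, objectively equal to $x$, with parents $s_1$ and $s_2$. Make each $x_i$ a child of $w$. Every pair $(s_1,s_2)$ has positive objective probability, so under (1) we have $x=w=s_2-s_1$. The subjective law of $x$ is then within $\varepsilon$ of $F(p)$.

If $F$ preserves the marginal of $x_1$, apply the same argument to $(x_1,s_1,s_2)$ and attach only $x_2,\dots,x_n$ to $w$. ■

### 4.3 Exact Representation

A finite model cannot match every continuous rule exactly, because $F_M$ is rational. Following Spiegler's mixed DAG representation, call $F$ a *mixture* of models $M_1,M_2,\dots$ if $F=\sum_k\lambda_kF_{M_k}$, where the probability weights $\lambda_k$ do not depend on $p$. I allow countably many terms.

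**Proposition 3** *Let $P\subseteq\Delta^\circ(X)$ be compact, and let $F:P\to\Delta^\circ(X)$.*

*(i) $F$ is a mixture of causal models if and only if it is continuous. One-collider models suffice.*

*(ii) $F$ is a mixture of perfect models if and only if it is continuous and unbiased. Single-cause models suffice.*

*If $P$ is finite, each mixture can be replaced by a single model of the stated kind.*

### 4.4 Size and Sensitivity

For full-support $p$ and $p'$, let

$$D(p,p')=\max_{x,x'}\ \log\frac{p'(x)/p'(x')}{p(x)/p(x')}$$

be the largest change in the log-odds of two states.

**Proposition 4** *For every causal model $M$ and all $p,p'\in\Delta^\circ(X)$,*

$$\|F_M(p)-F_M(p')\|\le\tfrac14\sqrt{|M|}\;D(p,p'). \tag{3}$$

*Consequently, if $p(x)\ge\beta>0$ for all $p\in P$ and $x\in X$, any model that $\varepsilon$-represents a continuous rule $F$, where $\varepsilon\in(0,1)$, satisfies*

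$$|M|\ge(2\beta\varepsilon)^2\,\rho_F(3\varepsilon)^{-2}. \tag{4}$$

Inequality (3) is a Cramér–Rao bound. Although the DM has infinite data, his sensitivity obeys the same bound as that of a statistician with $|M|$ observations.

Return to the all-or-nothing dieter, with $\varepsilon=1/10$. His rule is $O(L)$-Lipschitz, so (2) gives a single-cause model of size $O(L^2)$. Now take the two distributions with uniform marginals and covariances $0.1$ and $0.1+1/L$. Their entries are at least $0.05$, they are $2/L$ apart, and the corresponding beliefs are $1/2$ apart. By (4), every model needs at least a constant times $L^2$ variables. The exponent in (2) is therefore optimal, even when all DAGs are allowed.

## 5 Relation to Other Equilibrium Concepts

Write $x=(a,y)\in A\times Y$, where $a=x_1$ is the DM's action. Fix a full-support technology $p^*(y\mid a)$. Action frequencies $\sigma\in\Delta(A)$ induce the objective distribution $p^\sigma(a,y)=\sigma(a)p^*(y\mid a)$.

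A *conjecture* is an element $g\in\Delta(Y)^A$. The distance between two conjectures is the largest distance between their components. For full-support $\sigma$, a model $M$ yields the conjecture $G^M_\sigma(y\mid a)=F_M(p^\sigma)(y\mid a)$.

Equilibrium depends on beliefs about actions that are almost never taken, and an approximation of joint beliefs does not control these. The next result does.

**Proposition 5** *Let $\sigma\mapsto G_\sigma$ be a continuous map from $\Delta(A)$ to conjectures, and let $\varepsilon>0$. There is a one-collider model, with $a$ ancestral, such that*

$$\|G^M_\sigma(\cdot\mid a)-G_\sigma(\cdot\mid a)\|\le\varepsilon\quad\text{for every }a\text{ and every full-support }\sigma .$$

*If $\sum_a\sigma(a)G_\sigma(x_i\mid a)=p^\sigma(x_i)$ for all $\sigma$, $i\ge2$ and $x_i$, a single-cause model suffices.*

Given a utility function $u(a,y)$, let $U(g)\in\mathbb R^A$ be the vector of expected payoffs under $g$. The auxiliary variables are payoff-irrelevant. As in Spiegler (2016), a full-support $\sigma$ is a *$\tau$-perturbed personal equilibrium* if every action with $\sigma(a)>\tau$ is optimal under $G^M_\sigma$. A *personal equilibrium* is a limit of these as $\tau\to0$.

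Now consider a general concept. Let $\Gamma$ assign to each $\sigma\in\Delta(A)$ a non-empty convex set of full-support conjectures, and let its graph be closed in $\Delta(A)\times\Delta(Y)^A$. Call $\sigma$ a *$\Gamma$-equilibrium* if, for some $g\in\Gamma(\sigma)$, every action in the support of $\sigma$ is optimal under $g$. Call an action *safe* if $u(a,\cdot)$ is constant.

**Proposition 6** *Fix such a $\Gamma$, a utility function with at most one safe action, and $\delta>0$. There is a one-collider model, with $a$ ancestral, such that every personal equilibrium is within $\delta$ of a $\Gamma$-equilibrium, and every $\Gamma$-equilibrium is within $\delta$ of a personal equilibrium.*

*Berk–Nash equilibrium*

Let $(g_\theta)_{\theta\in\Theta}$ be a continuous family of full-support conjectures, where $\Theta$ is a compact metric space. Let $\Gamma(\sigma)$ be the convex hull of those $g_\theta$ that minimize

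$$\sum_a\sigma(a)\sum_yp^*(y\mid a)\log\frac{p^*(y\mid a)}{g_\theta(y\mid a)} .$$

By the maximum theorem, $\Gamma$ has the required properties. Its equilibria are the Berk–Nash equilibria of the decision problem. Thus, under the assumptions of Proposition 6, the steady states of any such misspecified Bayesian can be reproduced, to any accuracy, by a DM who makes no parametric assumption and errs only about what causes what.

## 6 Concluding Remarks

The statement that a DM fits a wrong causal model has almost no content until something is said about the variables he uses. I close with two comments on where further content might come from.

*Model selection.* One might require the DM to use a single-cause DAG that fits his variables best. This does not weaken Proposition 1. By Chow and Liu (1968), a tree minimizes Kullback–Leibler divergence in this class if it is a maximum-weight spanning tree, with mutual information as the weight.

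In the model built in the Appendix, append to each two consecutive auxiliary variables a shared independent uniform variable with $|\Omega|$ values. This noise factors out of (1), so $F_M$ is unchanged. Each link between auxiliary variables now weighs at least $\log|\Omega|$, which bounds the weight of every absent link. The link at $x_i$ weighs the entropy of $x_i$, which bounds the weight of every link at $x_i$. No absent link outweighs any link on the tree path between its endpoints. Hence the DM's tree is a best fit at every $p$.

*The choice of variables.* The auxiliary variables in my construction are designed for the purpose. They are mutually correlated and have enormous ranges. The size bounds count variables, not their values, and I do not claim that people hold these particular models. The results show that the predictions of the Bayesian-network approach, beyond continuity and correct marginals, rest on limits to the number, ranges or nature of the variables. Proposition 4 gives the implication of limiting their number. I leave the characterization under bounded ranges open.

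## Appendix: Proofs

### Proposition 1

Clearly (iii) implies (ii).

**(ii) implies (i).** Let $R$ be perfect, and draw the variables in a topological order. I claim that every clique among the variables drawn so far has its objective law. When node $k$ is reached, $R(k)$ is such a clique. So $v_k$ is almost surely drawn from a well-defined conditional, and $(v_{R(k)},v_k)$ has its objective law. Every clique whose last node is $k$ lies in $R(k)\cup\{k\}$. This proves the claim by induction. In particular, $F_M$ is well defined and unbiased.

The map $p\mapsto p_R(v)$ is continuous at any $p$ for which all $p(v_{R(k)})$ are positive. If some $p(v_{R(k)})=0$, then $p_R(v)=0$ and $p'_R(v)\le p'(v_{R(k)})\to0$ as $p'\to p$. So $F_M$ is continuous on $\Delta(X)$. Both properties pass to uniform limits.

**(i) implies (iii).** Fix an order on $X$. For $q\in\Delta(X)$ and $r\in[0,1)$, let $Q_q(r)$ be the state $x$ such that

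$$\sum_{x'<x}q(x')\le r<\sum_{x'\le x}q(x').$$

The construction has three parameters, chosen later: an even integer $N\ge d$, a multiple $K$ of $N$, and a finite set $B$.

*Step 1: Chains of partitions.*

A *chain model* has links $z_1\to\dots\to z_m$ and $z_{t_i}\to x_i$, where $t_1<\dots<t_n$. It is single-cause. Reversing the path from $z_1$ to $x_1$ gives a single-cause model in which $x_1$ is ancestral. This leaves (1) unchanged, by repeated use of $p(v)p(v'\mid v)=p(v')p(v\mid v')$. So it suffices to construct a chain model.

Let $\xi$ be a fair die with $K|B|$ faces, independent of $x$. Let $\Omega$ be the set of pairs $(x,\xi)$. Call such a pair an *atom* of *type* $x$. Given partitions $\mathcal P_1,\dots,\mathcal P_m$ of $\Omega$, let $z_t$ be the cell of $\mathcal P_t$ that contains $(x,\xi)$. Each $\mathcal P_{t_i}$ will be the partition into singletons.

Consider a *walker* on $\Omega$. Draw $\omega_0$ from the objective distribution. At time $t$, let $Z_t$ be the cell of $\mathcal P_t$ that contains $\omega_{t-1}$, and draw $\omega_t$ from the objective distribution conditional on $Z_t$. Given $Z_1,\dots,Z_t$, the law of $Z_{t+1}$ is $p(z_{t+1}\mid z_t=Z_t)$. Therefore $F_M(p)$ is the law of the vector whose $i$-th entry is the $i$-th coordinate of the type of $\omega_{t_i}$.

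*Step 2: Layouts.*

A *layout* arranges the atoms in ordered rows indexed by $B$, with exactly $K$ atoms of each type in each row. It does not depend on $p$. Given $p$, assign length $p(x)/K$ to each atom of type $x$. The atoms of a row, placed end to end, then fill $[0,1)$.

Give the walker a uniformly drawn location inside its atom. A layout now assigns it a *position* $(r,b)\in[0,1)\times B$, which is initially uniform. I use two operations.

- A *rearrangement* changes the layout and adds no variable to the chain. The walker moves with its atom.
- A *stir* selects disjoint pairs of adjacent atoms within rows. It adds to the chain the partition whose cells are these pairs and the remaining singletons. The walker and its location are redrawn, and the two atoms in each pair exchange places in the layout.

A cell occupies the same interval before and after a stir. So a stir redraws the position uniformly from an interval of length at most $2/K$ in the same row. Both operations preserve the uniform distribution of the position.

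Odd–even transposition sorting puts a list of $\ell$ items in any desired order using $\ell$ rounds of disjoint adjacent swaps (Knuth (1998), Section 5.3.4). Hence $dK$ stirs suffice to give every row any desired order of types. The next lemma shows that the walker hardly moves in the meantime. Its proof uses the exponential weights of Davies (1987).

**Lemma 1** *Let $r_0$ be uniform on $[0,1)$. Fix $J$ partitions of $[0,1)$ into finitely many intervals of length at most $h$. Let $r_t$ be drawn uniformly from the interval of the $t$-th partition that contains $r_{t-1}$. Then $E(r_J-r_0)^2\le Jh^2/3$.*

**Proof.** Let $E_t$ be the operator on $L^2[0,1)$ that averages over the intervals of the $t$-th partition. For real $\lambda\ne0$, let $A_t=e^{\lambda r}E_te^{-\lambda r}$, where the exponentials act by multiplication. Then

$$E\,e^{\lambda(r_0-r_J)}=\langle1,A_1\cdots A_J1\rangle\le\prod_t\|A_t\|_{\rm op}.$$

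Each $A_t$ is a direct sum of rank-one operators, one for each interval $I$. The norm of this summand is

$$\Big(\frac1{|I|}\int_Ie^{2\lambda r}dr\cdot\frac1{|I|}\int_Ie^{-2\lambda r}dr\Big)^{1/2}=\frac{\sinh(\lambda|I|)}{\lambda|I|}\le e^{\lambda^2h^2/6}.$$

Thus $E\,e^{\lambda(r_0-r_J)}\le e^{J\lambda^2h^2/6}$. Since $E(r_0-r_J)=0$, the claim follows by comparing second-order terms as $\lambda\to0$. ■

*Step 3: Programs.*

Write $r=(j+s)/N$, where $j\in\mathbb Z_N=\{0,\dots,N-1\}$ and $s\in[0,1)$. A *program* is a sequence of instructions, chosen independently of $p$, that act on a point of $[0,1)\times B$. There are three kinds.

- A *shuffle* applies a fixed permutation of $\mathbb Z_N\times B$ to $(j,b)$ and leaves $s$ unchanged.
- A *rotation*, specified by a state $x$ and a sign, replaces $r$ by $r\pm p(x)/2$ modulo $1$.
- *Reading $i$* outputs the $i$-th coordinate of $Q_p(r)$.

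The readings $1,\dots,n$ occur once each, in this order. Let $\Phi(p)$ be the law of the output when the initial point is uniform.

**Lemma 2** *For every program with $H$ instructions and every $\eta\in(0,1)$, there is a chain model with at most $200\,d^2H^5N^2/\eta^3$ auxiliary variables such that $\|F_M(p)-\Phi(p)\|\le\eta$ for all $p\in\Delta(X)$.*

**Proof.** Start from any layout, and implement the instructions as follows.

For a shuffle, stir until each row consists of $N$ blocks, each with $K/N$ atoms of every type. Every block has length exactly $1/N$, whatever $p$ is. Rearrange the blocks according to the permutation.

For a rotation by $+p(x)/2$, stir until the last $K/2$ atoms of every row have type $x$. Then rearrange by moving them to the front. A rotation by $-p(x)/2$ is symmetric.

For reading $i$, stir until every row is sorted by type. Add a stir with no pairs, which contributes the partition into singletons, and attach $x_i$ to this variable. The type of the atom at position $(r,b)$ is now $Q_p(r)$.

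Thus instruction number $\ell$ is applied exactly to the walker's position, after at most $dK+1\le2dK$ stirs have displaced it within its row by some amount $e_\ell$. Lemma 1, applied in each row, gives $Ee_\ell^2\le3d/K$. By the inequalities of Minkowski and Chebyshev, for every $\gamma>0$,

$$\Pr\Big(\sum_\ell|e_\ell|\ge\gamma\Big)\le\frac{3dH^2}{K\gamma^2}. \tag{5}$$

Compare the walker with an ideal point that has the same initial position and follows the program without displacements. Each instruction has at most $N$ breakpoints in each row. Between consecutive breakpoints, it is either a translation into a single row or a reading with constant output. The ideal point is always uniform. So the probability that, at some instruction, it lies within $\gamma$ of a breakpoint is at most $2\gamma HN$.

Suppose that neither this event nor the event in (5) occurs. By induction, when instruction $\ell$ is applied, the two points are in the same row, differ by $e_1+\dots+e_\ell$, and have no breakpoint between them. All their readings therefore agree.

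Take $\gamma=\eta/(4HN)$, and let $K$ be the least multiple of $N$ that is at least $96\,dH^4N^2/\eta^3$. Each of the two events then has probability at most $\eta/2$. The number of auxiliary variables is at most $2dKH\le200\,d^2H^5N^2/\eta^3$. ■

The bound in Lemma 2 does not depend on $B$.

*Step 4: Using $p$ without storing it.*

Let $\mathcal K=\mathbb Z_N^X$. Define $\hat k=\hat k(s,p)\in\mathcal K$ by

$$\hat k_x=\lfloor s+Np(x)/2\rfloor\in\{0,\dots,N/2\}.$$

Note that $\hat k$ does not depend on $j$ or $b$, and that

$$|2\hat k_x/N-p(x)|<2/N. \tag{6}$$

Let $B$ be the set of pairs $(c,T)$, where $c\in\mathcal K$ is a *pointer* and $T$ is a *table* that assigns a permutation of $\mathbb Z_N$ to each element of $\mathcal K$.

**Lemma 3** *Let $(\pi^k)_{k\in\mathcal K}$ be any family of permutations of $\mathbb Z_N$. There is a sequence of $16d+4$ shuffles and rotations that, for every $p$, replaces $j$ by $\pi^{\hat k(s,p)}(j)$ and leaves $s$, $c$ and $T$ unchanged.*

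**Proof.** For a state $x$, perform four instructions: subtract $j$ from $c_x$; rotate by $+p(x)/2$; add the current $j$ to $c_x$; rotate by $-p(x)/2$. The first and third are shuffles. The first rotation turns $j$ into $j+\hat k_x$ modulo $N$, and the second restores $j$ and $s$. The net effect is to add $\hat k_x$ to $c_x$. Doing this for every $x$ gives an operation

$$W:\ c\mapsto c+\hat k$$

that uses $4d$ instructions and changes nothing else. Every shuffle or rotation has an inverse of the same kind, so $W^{-1}$ also uses $4d$ instructions.

Next, perform $W$, then the shuffle $j\mapsto T(c)(j)$, then $W^{-1}$. Since $\hat k$ does not depend on $j$, these $8d+1$ instructions amount to

$$O:\ j\mapsto T(c+\hat k)(j).$$

Finally, let $V$ be the shuffle that replaces the entry $T(c+k)$ by $T(c+k)\circ\pi^k$, for all $k\in\mathcal K$ at once. Perform $V$, $O$, $V^{-1}$ and $O^{-1}$, in this order. In terms of the original table, the first two send $j$ to $T(c+\hat k)(\pi^{\hat k}(j))$. The third restores the table. The fourth applies $T(c+\hat k)^{-1}$, which leaves $\pi^{\hat k}(j)$. ■

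*Step 5: Choosing the permutations.*

Let $\rho=\rho_F(\varepsilon/2)$, and let $N$ be the least even integer with

$$N\ge\max\{2d/\rho,\ 24nd^2/\varepsilon\}.$$

For each $k$ that equals $\hat k(s,p)$ for some $s$ and some $p\in P$, choose one such distribution and call it $p^k$. By (6), whenever $p\in P$ and $\hat k(s,p)=k$,

$$\|p-p^k\|<2d/N\le\rho,\qquad\text{and hence}\qquad\|F(p)-F(p^k)\|\le\varepsilon/2. \tag{7}$$

Define two lists of states, indexed by $j\in\mathbb Z_N$:

$$v^k(j)=Q_{p^k}(j/N),\qquad w^k(j)=Q_{F(p^k)}(j/N).$$

The number of occurrences of a state $x$ in these lists differs by less than one from $Np^k(x)$ and $NF(p^k)(x)$, respectively. Because $F$ is unbiased, the counts of the values of $x_i$ in the two lists differ by at most $2d$ in total. So for each $i$ there is a permutation $\pi^k_i$ such that

$$v^k_i(\pi^k_i(j))=w^k_i(j)\quad\text{for all but at most }d\text{ values of }j. \tag{8}$$

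Let $\pi_0^k$ be the identity. For the remaining elements $k$ of $\mathcal K$, let every $\pi^k_i$ be the identity.

The program is as follows. For $i=1,\dots,n$, apply Lemma 3 to the family $\pi^k_i\circ(\pi^k_{i-1})^{-1}$, and then take reading $i$. It has $H=n(16d+5)$ instructions.

Fix $p\in P$, condition on the initial value of $s$, and put $k=\hat k(s,p)$. The initial $j$ is uniform. Output $i$ is the $i$-th coordinate of $Q_p((\pi_i^k(j)+s)/N)$.

By (7), the cumulative sums of $p$ and $p^k$ differ by less than $2d/N$. So $Q_p((j'+s)/N)$ can differ from $v^k(j')$ only if $j'/N$ is within $(2d+1)/N$ of one of the first $d-1$ cumulative sums of $p^k$. This excludes at most $(d-1)(4d+3)\le4d^2$ values of $j'$. Together with (8), this shows that the output equals $w^k(j)$ for all but $n(4d^2+d)$ values of $j$.

The law of $w^k(j)$ is within $d/N$ of $F(p^k)$. The conditional law of the output is therefore within $6nd^2/N\le\varepsilon/4$ of $F(p^k)$. Using (7) and averaging over $s$, we get $\|\Phi(p)-F(p)\|\le3\varepsilon/4$.

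Lemma 2 with $\eta=\varepsilon/4$ now gives a chain model that $\varepsilon$-represents $F$. Its size obeys (2), because $H$ depends only on $X$ and $N$ is at most a constant, depending on $X$ and $\varepsilon$, times $1/\rho$. ■

### Proposition 3

A mixture is a uniformly convergent series of continuous maps, and it is unbiased if all its components are. This proves necessity.

For sufficiency I use the residual argument of Keane and O'Brien (1994). Let $c=\min_{p,x}F(p)(x)>0$ and $F_0=F$. Given $F_{k-1}$, use Proposition 2 in case (i), or Proposition 1 in case (ii), to choose a model $M_k$ that $c2^{-k-1}$-represents it. Put

$$F_k=2F_{k-1}-F_{M_k}.$$

Each coordinate of $F_k$ differs from that of $F_{k-1}$ by at most $c2^{-k-1}$, so all coordinates remain at least $c/2$. Thus $F_k$ is a continuous belief rule, unbiased in case (ii), and the recursion continues. For every $\ell$,

$$F=\sum_{k\le\ell}2^{-k}F_{M_k}+2^{-\ell}F_\ell .$$

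Letting $\ell\to\infty$ gives the mixture.

Now let $P$ be finite. I first show that the rules generated by chain models form a convex set. Given two chain models, duplicate auxiliary variables until they have the same length and the same attachment points $t_i$. This does not affect their rules. Toss an independent biased coin that selects one of the two models, and let the new $z_t$ record the coin together with the $t$-th variable of the selected model. Under (1), the coin is passed along the chain unchanged. The new rule is therefore the corresponding convex combination.

The unbiased rules on $P$ form a polytope. By Proposition 1, the rules of chain models are dense in it. A dense convex subset of a polytope contains its relative interior, which includes every unbiased rule with full-support values. This settles case (ii). For case (i), apply this conclusion to the rule $\tilde p\mapsto\widetilde{F(p)}$ and add the collider, as in the proof of Proposition 2. ■

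### Proposition 4

Let $f(x)=\log(p'(x)/p(x))$. Its values lie in an interval of length $D=D(p,p')$. For $t\in[0,1]$, let

$$p_t(x,z)\propto p(x)e^{tf(x)}\mu(z\mid x),\qquad q_t=(p_t)_R.$$

The support of $q_t$ does not depend on $t$. Number all the variables $v_1,\dots,v_{|M|}$ in a topological order. On this support, $\frac d{dt}\log q_t(v)=\sum_iS_i$, where

$$S_i=E_{p_t}[f\mid v_i,v_{R(i)}]-E_{p_t}[f\mid v_{R(i)}].$$

Under $q_t$, the law of $v_i$ given its predecessors is $p_t(v_i\mid v_{R(i)})$. Given the predecessors, $S_i$ therefore has mean zero and lies in an interval of length $D$. The $S_i$ are martingale differences, so $\operatorname{Var}(\sum_iS_i)\le|M|D^2/4$. For any event $\mathcal E$,

$$\Big|\frac d{dt}q_t(\mathcal E)\Big|=\Big|\operatorname{Cov}_{q_t}\Big(1_{\mathcal E},\sum_iS_i\Big)\Big|\le\frac12\cdot\frac{\sqrt{|M|}\,D}2 .$$

Integrating over $t$ gives (3).

If all probabilities are at least $\beta$, then $D(p,p')\le2\|p-p'\|/\beta$. Suppose that $M$ $\varepsilon$-represents $F$ and that $\|F(p)-F(p')\|>3\varepsilon$. Then

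$$\varepsilon<\|F_M(p)-F_M(p')\|\le\sqrt{|M|}\,\|p-p'\|/(2\beta).$$

The infimum of $\|p-p'\|$ over such pairs is $\rho_F(3\varepsilon)$, which gives (4). If there is no such pair, then $\rho_F(3\varepsilon)=1$ and (4) is trivial. ■

### Proposition 5

We may take $\varepsilon<1$. Suppose first that the condition on marginals holds. Replace $G_\sigma(y\mid a)$ by

$$(1-\varepsilon/2)G_\sigma(y\mid a)+(\varepsilon/2)p^\sigma(y).$$

This preserves the condition, moves $G$ by at most $\varepsilon/2$, and makes all its entries at least some $\eta\in(0,1)$. It remains to approximate the new $G$ within $\varepsilon/2$.

Let $\hat a$ be an auxiliary variable that equals $a$ with probability $1-\eta$ and is drawn uniformly from $A$ otherwise. Its law is $\hat\sigma=(1-\eta)\sigma+\eta/|A|$. Define

$$\hat G_\sigma(y\mid a)=\frac1{1-\eta}\Big(G_\sigma(y\mid a)-\frac\eta{|A|}\sum_{a'}G_\sigma(y\mid a')\Big).$$

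This is a conjecture, and

$$\sum_{\hat a}\Pr(\hat a\mid a)\,\hat G_\sigma(y\mid\hat a)=G_\sigma(y\mid a). \tag{9}$$

As $\sigma$ varies, the objective laws of $(\hat a,y)$ form a compact set, on which $\sigma$ is a continuous function. On this set, consider the belief rule $\hat\sigma(\hat a)\hat G_\sigma(y\mid\hat a)$. It is continuous. By (9), its marginal on $Y$ is $\sum_a\sigma(a)G_\sigma(\cdot\mid a)$, so it is unbiased.

By Proposition 1, a single-cause model with $\hat a$ ancestral represents this rule within $\varepsilon\eta/(2|A|)$. The model and the rule share the marginal $\hat\sigma$, whose entries are at least $\eta/|A|$. Their conditionals given each value of $\hat a$ therefore differ by at most $\varepsilon/2$. Add the link $a\to\hat a$. By (9), the resulting conjecture is within $\varepsilon/2$ of $G_\sigma$.

For general $G$, identify $Y$ with a cyclic group. Let $s_1$ be uniform and independent of $(a,y)$, and let $s_2=s_1+y$. The technology for $(s_1,s_2)$ has full support. The conjectures $G_\sigma(s_2-s_1\mid a)/|Y|$ satisfy the condition on marginals, because all the marginals involved are uniform. Apply the first part to $(a,s_1,s_2)$. Then add a variable $w=y$ with parents $s_1,s_2$ and children $x_2,\dots,x_n$, as in the proof of Proposition 2. ■

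### Proposition 6

Use the Euclidean norm $|\cdot|$ on $\mathbb R^A$. Choose a finite set $S_0$ of $\Gamma$-equilibria such that every $\Gamma$-equilibrium is within $\delta/2$ of $S_0$. For each positive integer $\ell$, I construct a model $M_\ell$ with two properties.

(a) At every full-support $\sigma$, its conjecture is within $2/\ell$ of the convex hull of $\bigcup_{|\sigma'-\sigma|\le1/\ell}\Gamma(\sigma')$.

(b) Every point of $S_0$ is within $1/\ell$ of a personal equilibrium.

*Construction.* I modify the approximate selection of Cellina (1969). Take a finite set $S\supseteq S_0$ whose open $1/\ell$-balls cover $\Delta(A)$. For $\nu\in S$, choose $g^\nu\in\Gamma(\nu)$. If $\nu\in S_0$, let it be a conjecture that supports $\nu$ as an equilibrium.

For $\nu\notin S_0$, put $G^\nu_\sigma=g^\nu$. For $\nu\in S_0$, let $G^\nu_\sigma$ be continuous in $\sigma$, within $1/\ell$ of $g^\nu$, and such that

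$$U(G^\nu_\sigma)=U(g^\nu)-\kappa(\sigma-\nu)$$

up to a term common to all actions. This is possible for small $\kappa>0$. Choose the common term so that the payoff of the safe action, if there is one, does not change. For every other action, shift probability between two outcomes with different payoffs, which is feasible because $g^\nu$ has full support.

Choose $r<1/\ell$ so that the closed $r$-balls around the points of $S_0$ are disjoint. Take a continuous partition of unity $(\varphi_\nu)_{\nu\in S}$ such that $\varphi_\nu$ vanishes outside the $1/\ell$-ball around $\nu$ and, for $\nu\in S_0$, equals one on the $r$-ball. Put

$$G_\sigma=\sum_\nu\varphi_\nu(\sigma)G^\nu_\sigma .$$

By Proposition 5, there is a model $M_\ell$ whose conjectures are within $1/\ell$ of $G_\sigma$, and whose payoff error $e(\sigma)=U(G^{M_\ell}_\sigma)-U(G_\sigma)$ satisfies $|e(\sigma)|\le\kappa r/2$, at all full-support $\sigma$. Property (a) follows.

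*Proof of (b).* Fix $\nu\in S_0$, and let $\psi$ be the radial retraction of $\Delta(A)$ onto the $r$-ball around $\nu$. It preserves full support. For full-support $\sigma$, define

$$\tilde U(\sigma)=U(g^\nu)-\kappa(\sigma-\nu)+e(\psi(\sigma)).$$

This function is continuous. On the $r$-ball, it equals the DM's payoff vector up to a common term.

For small $\tau>0$, Kakutani's theorem gives a point $\sigma^\tau$ that maximizes $\sigma\cdot\tilde U(\sigma^\tau)$ over the distributions with all entries at least $\tau$. Let $(\sigma^0,e^0)$ be a limit point of $(\sigma^\tau,e(\psi(\sigma^\tau)))$ as $\tau\to0$. Then

$$(\nu-\sigma^0)\cdot\big[U(g^\nu)+\kappa(\nu-\sigma^0)+e^0\big]\le0 .$$

Because $g^\nu$ supports $\nu$, we also have $(\nu-\sigma^0)\cdot U(g^\nu)\ge0$. Hence $|\nu-\sigma^0|\le|e^0|/\kappa\le r/2$. Along the convergent subsequence, $\sigma^\tau$ eventually lies in the $r$-ball, where it is a $\tau$-perturbed personal equilibrium. So $\sigma^0$ is a personal equilibrium.

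*Conclusion.* By (b), for large $\ell$ every $\Gamma$-equilibrium is within $\delta$ of a personal equilibrium of $M_\ell$.

Conversely, suppose that personal equilibria of $M_\ell$ converge to $\sigma$ along a subsequence. Then there are $\tau_\ell$-perturbed personal equilibria of $M_\ell$ that converge to $\sigma$, with $\tau_\ell\to0$. Pass to a further subsequence on which their conjectures converge to some $g$. Since $\Gamma$ has a closed graph and convex values, (a) implies $g\in\Gamma(\sigma)$. Every action in the support of $\sigma$ is eventually optimal along the sequence, so it is optimal under $g$. Thus $\sigma$ is a $\Gamma$-equilibrium. By compactness, for large $\ell$ every personal equilibrium of $M_\ell$ is within $\delta$ of a $\Gamma$-equilibrium. ■
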